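\documentclass[final,leqno]{siamltex1213}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\title{Determining a regular compressible Navier-Stokes flow and its mass
from local velocity observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the mass of a viscous gas can be found by watching a small
part of it move. The model is the unforced nonlinear barotropic
Navier-Stokes system on a torus, with an analytic increasing pressure law.
Among global smooth solutions whose log-density and velocity gradient remain
bounded in a H\"older norm, we prove that the mass and the velocity on any
open set of space-time determine the whole solution. If the bulk modulus is
nondecreasing, as for adiabatic gases, and the flow is not uniform, then the
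velocity on that set also determines the mass. In dimension one the results
cover all smooth solutions with positive density, and four generic floats
suffice. Examples show that two Chaplygin gas flows of different masses can
have the same velocity, and that local unique continuation fails.
\end{abstract}

\begin{keywords} Data assimilation; Observability; Unique continuation;
Compressible Navier-Stokes equations \end{keywords}

\begin{AMS} 93B07; 93C20; 35Q30; 35B60 \end{AMS}

\section{Introduction}

A data assimilation method can recover only what the observations determine.
For a compressible fluid, the observations are often velocities, measured in
a limited region or along the paths of floats, while the density has to be
inferred from the model.

Apte, Auroux and Ramaswamy \cite{AAR} constructed observers for this problem
on a periodic domain. For the linearized equations, with the velocity known
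everywhere, they obtain any decay rate on any finite set of Fourier modes.
Observations on a subdomain are studied there heuristically and numerically,
and the nonlinear equations numerically. Their theorem requires the observer
to start with the true mean density, a hypothesis which they describe as
strong. It cannot be removed in their setting, because adding a constant to
the density maps solutions of the linearized system to solutions.

The nonlinear system has no such symmetry. This suggests the question studied
here: \emph{does the velocity, observed on a small region for a short time,
reveal the total mass, and with it the entire flow?} A fluid in uniform motion
clearly cannot be weighed in this way. We show that, for the usual pressure
laws, it is the only exception.

More precisely, we consider the unforced equations with an analytic
increasing pressure $p$, and we call a solution \emph{regular} if it is smooth,
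global, and satisfies the uniform bound \eqref{reg} below. Our main result,
theorem~\ref{main}, says that two regular flows of equal mass whose velocities
agree on an open set of space-time are identical. If $\rho p'(\rho)$ is
nondecreasing and one flow is not uniform, equality of the masses is a
conclusion rather than a hypothesis. Under these last two conditions,
theorem~\ref{stab} bounds the density error of an observer on the observed
set by its velocity error and its feedback terms. Regularity is a genuine
hypothesis in dimension $n\ge2$. In dimension one it holds for all smooth data
with positive density, and finitely many floats are then enough
(theorem~\ref{floats}).

The closest earlier uniqueness results that we know are linear. They appear,
in dual form, as approximate controllability of the system linearized at a
constant state \cite{CRR,Cho}. Koike, Sueur and Vergara-Hermosilla \cite{KSV}
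note that, for a one-dimensional linearized adjoint system, observation at one
irrational point suffices. The nonlinear controllability results
\cite{EGGP,EGG,ES} are local, and require a reference flow which carries every
particle through the control region. Without this condition even the linear
observability inequality fails \cite{Mai}. Nonlinear observers have been
analyzed for the inviscid one-dimensional equations with one variable measured
everywhere \cite{GGK}, and for the viscous equations with both density and
velocity sampled throughout the domain \cite{Fei}. In theorem~\ref{main} only
the velocity is observed, most particles may never visit the observed region,
and the data need not be small. We know of no earlier result of this kind for
the nonlinear system, even with known mass.

The theorem cannot be proved by propagating equality across hypersurfaces,
since local unique continuation is false (proposition~\ref{local}). Instead we
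use the analyticity of particle paths to extend the observations to all times,
and we examine how the difference of two flows tends to zero. Combining time
analyticity with long-time behavior is an idea used by Rosier and Zhang
\cite{RZ} for the BBM equation. Time analyticity for compressible viscous
flows is due to Hoff and Tsyganov \cite{HT}; we prove the version we need by
Angenent's parameter trick \cite{Ang}. Our lower bound on the decay adapts the
weighted estimates of Agmon and Nirenberg \cite{AN}, through a variant of the
effective velocity \cite{Has}. The identification of a leading mode is in the
spirit of Foias and Saut \cite{FS}. The difficulties specific to our problem
are a memory term of second order in space, a finite accumulation point of the
spectrum, and the dependence of that spectrum on the unknown mass.

Section~\ref{sec2} introduces regular flows. Section~\ref{sec3} contains the
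spectral study and the main result. Section~\ref{sec4} treats dimension one,
section~\ref{sec5} gives the two counterexamples, and section~\ref{sec6} lists
what remains open.

\section{Compressible Navier-Stokes equations and regular flows}\label{sec2}

On $\T^n=\R^n/\mathbb{Z}^n$, $n\ge1$, the density and the velocity satisfy
\begin{equation}\label{ns}
\rho_t+\dv(\rho u)=0,\qquad \rho(u_t+u\cdot\nabla u)+\nabla p(\rho)=Lu,
\end{equation}
where $Lu=\mu\Delta u+(\lambda+\mu)\nabla\dv u$, $\mu>0$ and
$\lambda+\mu\ge0$. We set $\nu=\lambda+2\mu$. Throughout, $p$ is real analytic
on $(0,\infty)$ and $p'>0$. The \emph{bulk modulus} is
$b(\rho)=\rho p'(\rho)$. It is increasing when $p=\rho^\gamma$, $\gamma>0$.

The mass $m=\int\rho$ and the mean velocity $\bar u=m^{-1}\int\rho u$ are
conserved. A flow is \emph{uniform} if $(\rho,u)\equiv(m,\bar u)$. A
\emph{float} is a solution of $\dot x=u(t,x)$. We write $\|\cdot\|$ and
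$\|\cdot\|_j$ for the norms of $L^2(\T^n)$ and $H^j(\T^n)$.

\subsection{Regular flows}

\begin{definition}
A regular flow is a $C^\infty$ solution of \eqref{ns} on
$[0,\infty)\times\T^n$, with $\rho>0$, such that for some $\alpha\in(0,1)$
\begin{equation}\label{reg}
\sup_{t\ge0}\big(\|\log\rho(t)\|_{C^\alpha}+\|\nabla u(t)\|_{C^\alpha}\big)<\infty .
\end{equation}
\end{definition}

The bound may be arbitrarily large. Smooth data close to a constant state in
a high Sobolev norm generate regular flows, by the classical energy method of
\cite{MN}. So do all smooth one-dimensional data with positive density
(proposition~\ref{oned}).

\subsection{Convergence to an equilibrium state}

Exponential convergence of bounded flows is known in several settings, see for
example \cite{WYZ}. We prove the form that we use.

\begin{proposition}\label{decay}
For each regular flow there is $\delta>0$ such that $(\rho-m,u-\bar u)$ and
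all its derivatives are $O(e^{-2\delta t})$, uniformly in $x$.
\end{proposition}

\begin{proof}
By Galilean invariance we take $\bar u=0$. Then $u$ is bounded and
$\|u\|\le C\|\nabla u\|$, so the energy identity gives
$u\in L^2(0,\infty;H^1)$. For $t_l\to\infty$, the translates
$(\rho,\rho u)(t_l+\cdot)$ are bounded in $C^\alpha(\T^n)$ and their time
derivatives are bounded in $W^{-1,\infty}$. A subsequence therefore converges
uniformly on $[0,1]\times\T^n$, to a limit $(\rho^*,0)$. The momentum equation
gives $\nabla p(\rho^*)=0$, so $\rho^*=m$. With $r=\rho-m$, interpolation with
\eqref{reg} now yields
\[
\eta(t):=\|r(t)\|_{L^\infty}+\|u(t)\|_{C^1}\longrightarrow0 .
\]

Put $c=p'(m)/m$ and write the system as
\[
r_t+m\dv u=-\dv(ru),\qquad
u_t-m^{-1}Lu+c\nabla r=-u\cdot\nabla u+g_1(r)Lu+\nabla g_2(r),
\]
where $g_1(0)=g_2(0)=g_2'(0)=0$. For $j\ge1$ and small $\epsilon=\epsilon_j>0$, let
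\[
E_j=c\|r\|_j^2+m\|u\|_j^2+\epsilon\langle u,\nabla r\rangle_{H^{j-1}},
\qquad D_j=\|r\|_j^2+\|u\|_{j+1}^2 .
\]
The linear terms contribute at most
\[
-2\mu\|\nabla u\|_j^2-\epsilon c\|\nabla r\|_{j-1}^2
+C\epsilon\|\nabla u\|_j\big(\|\nabla r\|_{j-1}+\|\nabla u\|_j\big)\le-c_jD_j
\]
to $E_j'$, by Poincar\'e's inequality. For the other terms, we integrate by
parts in $\int(u\cdot\nabla\partial^a r)\partial^a r$, and use Moser's inequality
\[
\|\partial^af\,\partial^{a'}g\|\le C\big(\|f\|_{L^\infty}\|g\|_j
+\|g\|_{L^\infty}\|f\|_j\big),\qquad |a|+|a'|\le j,
\]
with $f,g$ among $u$, $\nabla u$, $r$ and smooth functions of $r$ vanishing at
$0$. It bounds the right side of the second equation in $H^{j-1}$ by
$C\eta D_j^{1/2}$, and the total nonlinear contribution by $C_j\eta D_j$.
Since $\eta\to0$, each $E_j$ decays exponentially. Interpolation gives a rate
independent of $j$, and the equations give the time derivatives.
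\end{proof}

\section{Theoretical study of the $n$-dimensional nonlinear system}\label{sec3}

\subsection{Lagrangian formulation as a damped wave equation}

Lagrangian coordinates (see \cite{Dan}) usually label particles by their
initial positions. We label them by their final positions, which makes the
equation independent of the initial density.

Let $Y(t,\cdot)$ be the flow map of $u$. By proposition~\ref{decay} and the
variational equations, $Y(t,\cdot)-\bar ut$ converges exponentially in every
$C^j$ to a diffeomorphism $Y_\infty$ of $\T^n$. Set
\[
X(t,y)=Y(t,Y_\infty^{-1}(y))=\bar ut+y+\xi(t,y),\qquad
G=I+\nabla\xi,\qquad J=\det G .
\]
We call $y$ the \emph{label} of the float $X(\cdot,y)$, and $\xi$ the
\emph{displacement}. It is periodic in $y$, and it is $O(e^{-2\delta t})$ with
all its derivatives. The product $\rho(t,X)J$ is constant in time and tends to
$m$, so that
\begin{equation}\label{rec}
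\rho(t,X)=m/J,\qquad u(t,X)=\bar u+\xi_t .
\end{equation}
Thus $(m,\bar u,\xi)$ determines the flow, which is uniform exactly when
$\xi\equiv0$. By Piola's identity the momentum equation becomes
\begin{equation}\label{lag}
m\xi_{tt}=\dv\big(\mathcal A(G)\nabla\xi_t+\mathcal P(G)\big),
\qquad \mathcal P(G)=-p(m/J)\,JG^{-T},
\end{equation}
where $\mathcal A(G)$ is the symmetric positive definite operator on matrices
defined by
\[
\mathcal A(G)M:N=J\big[\mu\,(MG^{-1}):(NG^{-1})
+(\lambda+\mu)\operatorname{tr}(MG^{-1})\operatorname{tr}(NG^{-1})\big].
\]
The linearization of \eqref{lag} at $\xi=0$ is $P_m(\partial_t)\xi=0$, with
\begin{equation}\label{pencil}
P_m(s)=ms^2-sL-b(m)\nabla\dv .
\end{equation}

\begin{proposition}\label{analytic}
For a regular flow, $t\mapsto\xi(t)$ is real analytic from $(0,\infty)$ to
$H^j$, for every $j$.
\end{proposition}

\begin{proof}
Fix $T>0$ and $j>n/2+1$. Let
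$\mathbb E=L^2(0,T;H^{j+1})\cap H^1(0,T;H^{j-1})$. For $(\theta,v)$ near
$(1,\xi_t)$ in $\R\times\mathbb E$, put
$G_{\theta,v}=I+\nabla\xi(0)+\theta\int_0^t\nabla v$ and
\[
\Phi(\theta,v)=\Big(mv_t-\theta\dv\big(\mathcal A(G_{\theta,v})\nabla v
+\mathcal P(G_{\theta,v})\big),\ v(0)-\xi_t(0)\Big).
\]
The entries of $G_{\theta,v}$ belong to the Banach algebra $C([0,T];H^j)$. The
entries of $\mathcal A$ and $\mathcal P$ are polynomials in $G$ multiplied by
analytic functions of $J>0$. By the holomorphic functional calculus, $\Phi$ is
analytic with values in $L^2(0,T;H^{j-1})\times H^j$. Its derivative in $v$ at
$(1,\xi_t)$ has the form
\[
h\mapsto\Big(mh_t-\dv\big(\mathcal A(G)\nabla h
+\mathcal B\textstyle\int_0^t\nabla h\big),\ h(0)\Big)
\]
with $\mathcal B$ smooth. Without $\mathcal B$ this is an isomorphism, by the
$L^2$ theory of strongly parabolic systems. The term with $\mathcal B$ has
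small norm on short intervals, so solving on successive short intervals shows
that the full operator is also an isomorphism.

The functions $v_\theta(t)=\xi_t(\theta t)$ depend continuously on $\theta$ in
$\mathbb E$ and satisfy $\Phi(\theta,v_\theta)=0$. By the analytic implicit
function theorem, $\theta\mapsto v_\theta$ is analytic near $1$. Hence so is
$\theta\mapsto v_\theta(T)=\xi_t(\theta T)\in H^j$.
\end{proof}

In the next two subsections, $w=\xi^1-\xi^2$ is the difference of the
displacements of two regular flows \emph{with the same mass} $m$, the number
$\delta$ is admissible for both, and $b=b(m)$. The choice $\xi^2=0$ is allowed.
Let $L(t)f=\dv(\mathcal A(G^1(t))\nabla f)$. For large $t$, subtraction of the
equations \eqref{lag} and the mean value formula give
\begin{equation}\label{diff}
P_m(\partial_t)w=R:=(L(t)-L)w_t+\dv(\mathcal C\nabla w).
\end{equation}
Here $\mathcal C$ and the coefficients of $L(t)-L$ are $O(e^{-2\delta t})$
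with all their derivatives.

\subsection{Lower bound on the decay}

Define the \emph{decay rate}
\[
\beta(w)=\sup\{\beta:\ \|w(t)\|=O(e^{-\beta t})\}\in[2\delta,\infty].
\]
All derivatives of $w$ are bounded. By interpolation on the sets
$[t,t+1]\times\T^n$, they are therefore $O(e^{-\beta' t})$ for every
$\beta'<\beta(w)$.

\begin{proposition}\label{lower}
If $\beta(w)=\infty$, then $w\equiv0$.
\end{proposition}

\begin{proof}
Below, $T$ and $\tau$ are large, the constants $C$ depend on neither, and all
time integrals are over $(T,\infty)$.

\emph{Step 1: a parabolic unknown.} Write $\kappa=4\pi^2|k|^2$ for
$k\in\mathbb{Z}^n$. When $\nu^2\kappa>4mb$, the polynomial
$ms^2+\nu\kappa s+b\kappa$ has the real root
\[
\sigma_k=\frac{-2b}{\nu+\sqrt{\nu^2-4mb/\kappa}}\in[-2b/\nu,-b/\nu].
\]
Let $\Sigma$ be the Fourier multiplier equal to $\sigma_k\,k\otimes k/|k|^2$
on these modes and to $0$ on the finitely many others. Let $\Pi$ be the
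projection on those other modes. Then $\Sigma$ is symmetric and bounded on
each $H^j$, and
\[
m\Sigma^2-L\Sigma-b\nabla\dv=-b\nabla\dv\,\Pi .
\]
Set $z=w_t-\Sigma w$ and $H(t)=\Sigma-m^{-1}L(t)$. From \eqref{diff},
\begin{equation}\label{zeq}
m(z_t+Hz)=(L(t)-L)\Sigma w+\dv(\mathcal C\nabla w)+b\nabla\dv\,\Pi w .
\end{equation}
The operator $H(t)$ is symmetric in $L^2$, and for large $t$
\begin{equation}\label{ell}
\|f\|_2\le C(\|Hf\|+\|f\|),\qquad \|H'(t)f\|\le Ce^{-2\delta t}\|f\|_2 .
\end{equation}

\emph{Step 2: the memory terms.} Let $B$ be a bounded operator on a Hilbert
space, and let $\psi'$ be bounded with $\psi'\ge\tau/2\ge2\|B\|$. If $v$ and
$v'$ decay faster than every exponential, then
\begin{equation}\label{hardy}
\int e^{2\psi}|v|^2\le\frac{16}{\tau^2}\int e^{2\psi}|v'-Bv|^2 .
\end{equation}
Indeed, $V=e^\psi v$ satisfies $\int\langle V',V\rangle\le0$ and
$\langle V',V\rangle\ge\frac\tau4|V|^2-e^\psi|v'-Bv||V|$.

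We now choose $\psi=\tau(2t+\delta^{-1}e^{-\delta t})$, so that
$\tau\le\psi'\le2\tau$ and $\psi''=\tau\delta e^{-\delta t}$. Put
\[
f=e^\psi z,\qquad N=\int e^{-4\delta t}\|f\|_2^2 .
\]
Apply \eqref{hardy} in $H^2$ to $w_t-\Sigma w=z$, with the weight
$\psi-2\delta t$. This gives
\begin{equation}\label{mem}
\int e^{2\psi-4\delta t}\|w\|_2^2\le C\tau^{-2}N .
\end{equation}
Since $w_t=z+\Sigma w$, it follows that $\int e^{2\psi}\|R\|^2\le CN$. The
pair $(\Pi w,\Pi w_t)$ solves a finite system of differential equations with
constant coefficients and source $(0,\Pi R/m)$. A second use of \eqref{hardy}
gives $\int e^{2\psi}\|\Pi w\|^2\le C\tau^{-2}N$. By \eqref{zeq},
\begin{equation}\label{source}
\int e^{2\psi}\|z_t+Hz\|^2\le C\tau^{-2}N .
\end{equation}

\emph{Step 3: the weighted energy identity.} Let $g=(H-\psi')f$. Then
$e^\psi(z_t+Hz)=f_t+g$, and the symmetry of $H$ gives
\[
2\langle f_t,g\rangle=\frac{d}{dt}\langle g,f\rangle-\langle H'f,f\rangle
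+\psi''\|f\|^2 .
\]
We expand $\|f_t+g\|^2$, integrate, and use \eqref{source}:
\[
\int\big(\|g\|^2+\tau\delta e^{-\delta t}\|f\|^2\big)
\le C\tau^{-2}N+\int\langle H'f,f\rangle+\langle g,f\rangle(T).
\]
By \eqref{ell}, $\|f\|_2\le C(\|g\|+\tau\|f\|)$. The first two terms on the
right are therefore at most
\[
C\int e^{-2\delta t}\big(\|g\|^2+\tau\|f\|^2\big).
\]
Fix $T$ so large that this is at most half of the left side. The last term
equals
\[
e^{2\psi(T)}\big(\langle Hz,z\rangle(T)-\psi'(T)\|z(T)\|^2\big),
\]
which is nonpositive once $\tau$ is large enough. Hence $z=0$ for $t\ge T$.
By \eqref{mem}, $w=0$ for $t\ge T$, and proposition~\ref{analytic} concludes
the proof.
\end{proof}

\subsection{Spectral analysis}

On the Fourier mode $k$, the operator $P_m(s)$ is diagonal in an orthonormal
basis independent of $s$. Its entries are
\begin{equation}\label{symb}
ms^2+\nu\kappa s+b\kappa\quad\text{(once)},\qquad
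ms^2+\mu\kappa s\quad\text{($n-1$ times)}.
\end{equation}
For $p=\rho^\gamma$, their nonzero roots are the eigenvalues of \cite{AAR}
with zero feedback. Let $Z_m$ consist of all the roots and of $-b/\nu$. This
set is countable and closed, all but finitely many of its points are real, and
its only accumulation point is $-b/\nu$. Off $Z_m$, the inverse $P_m(s)^{-1}$
is holomorphic, and its norm on $H^j$ is at most
$m^{-1}\operatorname{dist}(s,Z_m)^{-2}$.

Fix $j>n/2+2$ and a smooth function $\chi(t)$ equal to $0$ for $t\le1$ and to
$1$ for $t\ge2$. The transform
\[
\widetilde w(s)=\int_0^\infty e^{-st}\chi(t)w(t)\,dt
\]
is holomorphic for $\Re s>-\beta(w)$, with values in $H^j\subset C^2$.

\begin{proposition}\label{poles}
Suppose that $w\not\equiv0$. Let $\beta=\beta(w)<\infty$ and
$U=\{\Re s>-\beta-2\delta\}$.
\begin{itemize}
\item[(i)] The function $\widetilde w$ extends holomorphically to
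$U\setminus Z_m$.
\item[(ii)] Its set of nonremovable singularities in $U$ is nonempty, has an
isolated point, and lies in $\{\Re s<0\}$.
\item[(iii)] Each isolated point $s_0$ of this set is a pole. The coefficients
of the principal part are trigonometric polynomials, and the leading one,
$\phi\ne0$, satisfies $P_m(s_0)\phi=0$. If $n=1$, they contain only one pair
of frequencies $\pm k$, with $k\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{diff}, $P_m(\partial_t)(\chi w)$ and all its derivatives are
$O(e^{-\beta't})$ for every $\beta'<\beta+2\delta$. This function vanishes
near $t=0$. Its Laplace transform $\Gamma$ is thus holomorphic in $U$, and is
$O(|s|^{-2})$ on closed vertical strips in $U$. The formula
$\widetilde w=P_m^{-1}\Gamma$ proves (i). It also shows that
$\widetilde w=O(|s|^{-2})$ on such strips as $|\Im s|\to\infty$.

If $\widetilde w$ were holomorphic in all of $U$, we could move the inversion
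integral to the line $\Re s=-\beta-\delta$. This would give
$\|w(t)\|=O(e^{-(\beta+\delta)t})$, contrary to the definition of $\beta$. So
there are singularities, and they satisfy $\Re s\le-\beta$. A nonempty subset
of $Z_m$ is either finite or contains a point other than $-b/\nu$, so it has an
isolated point. This proves (ii).

Let $s_0$ be such a point. Each Fourier coefficient of $\widetilde w$ has at
most a double pole at $s_0$. It has no pole unless an entry of \eqref{symb}
vanishes at $s_0$. As $s_0\ne0$, each of the two polynomials vanishes there
for at most one value of $\kappa$, and that value is not $0$. Hence the
Laurent coefficients of order less than $-2$ vanish, and those of order $-1$
and $-2$ contain finitely many modes, as stated. Comparing the most singular
terms in $P_m\widetilde w=\Gamma$ gives $P_m(s_0)\phi=0$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
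Let $(\rho^1,u^1)$ and $(\rho^2,u^2)$ be regular flows, of masses $m_1$ and
$m_2$. Assume that $u^1=u^2$ on a nonempty open subset of
$(0,\infty)\times\T^n$.
\begin{itemize}
\item[(i)] If $m_1=m_2$, the flows coincide on $[0,\infty)\times\T^n$.
\item[(ii)] If one flow is uniform, so is the other, with the same velocity.
\item[(iii)] If $b$ is nondecreasing and the flows are not uniform, then
$m_1=m_2$, and the flows coincide.
\end{itemize}
The same conclusions hold if we assume instead that, on some open time
interval, the flows share a family of floats whose labels form a set $S$ on
which no nonzero trigonometric polynomial vanishes.
\end{theorem}

\begin{proof}
The first hypothesis implies the second. Indeed, the floats of $u^1$ released
from a small ball inside the observed set remain in that set for a short time.
They are then floats of $u^2$ as well, and their labels form an open set.

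A common float, lifted to $\R^n$, satisfies
\[
\bar u^1t+y^1+\xi^1(t,y^1)=\bar u^2t+y^2+\xi^2(t,y^2)
\]
on an interval, hence for all $t>0$ by proposition~\ref{analytic}. Letting
$t\to\infty$ gives $\bar u^1=\bar u^2$ and then $y^1=y^2$. The labels are thus
the same for both flows, and
\begin{equation}\label{same}
\xi^1(t,y)=\xi^2(t,y)\qquad(t>0,\ y\in S).
\end{equation}

Suppose that $m_1=m_2$ and $w=\xi^1-\xi^2\not\equiv0$. By \eqref{same} and
analytic continuation, $\widetilde w(s)$ vanishes on $S$ for every $s$ in the
connected set $U\setminus Z_{m_1}$. So does the nonzero trigonometric
polynomial $\phi$ of proposition~\ref{poles}, which is impossible. Hence
$\xi^1=\xi^2$, and (i) follows from \eqref{rec}.

Now let the masses be arbitrary, and suppose that the displacements are not
both zero. Let $\beta=\min\{\beta(\xi^1),\beta(\xi^2)\}$, which is finite, and
let $U=\{\Re s>-\beta-2\delta\}$. We apply proposition~\ref{poles} to each
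nonzero $\xi^i$, with its own mass. Both transforms $\widetilde\xi^i$ extend
to $U\setminus(Z_{m_1}\cup Z_{m_2})$, and by \eqref{same} their values agree
on $S$. The union of their singular sets in $U$ is nonempty and has at most
two accumulation points. It therefore has an isolated point $s_0$, and
$\Re s_0<0$.

The coefficients of the two principal parts at $s_0$ are trigonometric
polynomials which agree on $S$. They are consequently equal on $\T^n$. One
principal part is nonzero, so both are. In particular neither flow is uniform,
which proves (ii).

The common leading coefficient $\phi\ne0$ satisfies
$P_{m_1}(s_0)\phi=P_{m_2}(s_0)\phi=0$. We subtract, which removes the viscous
term in \eqref{pencil}, and take the scalar product with $\phi$:
\begin{equation}\label{sign}
(m_1-m_2)\,s_0^2\,\|\phi\|^2=-\big(b(m_1)-b(m_2)\big)\|\dv\phi\|^2 .
\end{equation}
If $b$ is nondecreasing and $m_1\ne m_2$, then $s_0^2$ is real and
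nonpositive. This contradicts $\Re s_0<0$, and proves (iii).
\end{proof}

In physical terms, the difference of the two linearized equations describes
undamped sound, whereas every mode of a viscous flow is damped.

\subsection{An error bound for observers}

A nonlinear observer in the sense of \cite{AAR} solves
\begin{equation}\label{obs}
\hat\rho_t+\dv(\hat\rho\hat u)=F_\rho,\qquad
\hat\rho(\hat u_t+\hat u\cdot\nabla\hat u)+\nabla p(\hat\rho)=L\hat u+F_u .
\end{equation}
The next result controls its density error by quantities that can be measured.
The feedback terms are arbitrary, and the observer need only exist on the
observed set.

\begin{theorem}\label{stab}
Assume that $b$ is nondecreasing, and let $(\rho,u)$ be a regular flow which
is not uniform. Let $Q=[t_1,t_2]\times\Omega$, where $0<t_1<t_2$ and $\Omega$
is a closed ball or $\T^n$. For each $M>0$ there is a constant $C$, depending
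on the flow, $Q$ and $M$, such that
\begin{equation}\label{lip}
\|\hat\rho-\rho\|_{C^0(Q)}\le C\big(\|\hat u-u\|_{C^2(Q)}
+\|F_\rho\|_{C^0(Q)}+\|F_u\|_{C^0(Q)}\big)
\end{equation}
for every solution $(\hat\rho,\hat u)\in C^1(Q)\times C^2(Q)$ of \eqref{obs}
with $|\log\hat\rho|\le M$.
\end{theorem}

For $\Omega=\T^n$ this is a Lipschitz estimate of the mass. It also shows that
with full observations, the second flow in theorem~\ref{main}(iii) need not be
global for the densities to agree on $Q$.

\begin{proof}
Otherwise there is a sequence of solutions for which the bracket in
\eqref{lip} is $o(\epsilon_l)$, where
$\epsilon_l=\|\hat\rho_l-\rho\|_{C^0(Q)}>0$. We may assume that
$\epsilon_l\to\epsilon\in[0,\infty)$. Since $p'>0$, equations \eqref{obs}
express $\nabla\hat\rho$ and $\hat\rho_t$ as smooth functions of $\hat\rho$,
$F_\rho$, $F_u$ and the derivatives of $\hat u$ of order at most two. Thus the
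functions $(\hat\rho_l-\rho)/\epsilon_l$ are uniformly Lipschitz. A
subsequence converges uniformly to some $\sigma$, with $\max|\sigma|=1$,
$\rho+\epsilon\sigma>0$, and
\[
\sigma_t+\dv(\sigma u)=0,\qquad
\sigma(u_t+u\cdot\nabla u)+\nabla\int_0^\sigma p'(\rho+\epsilon\theta)\,d\theta=0 .
\]
These equations imply that $\sigma$ is $C^1$ in the interior of $Q$.

Choose a time interval $I$ and a ball of labels $B$ such that, on $I\times B$,
the point $(t,X(t,y))$ is interior to $Q$ and $\sigma(t,X)\ne0$. The first
equation gives $\sigma(t,X)=\omega(y)/J$, with $\omega\ne0$. The second becomes
\begin{equation}\label{eul}
\omega\,\xi_{tt}+JG^{-T}\nabla_y\big[\Theta(\omega,J)\big]=0,\qquad
\Theta(\omega,J)=\int_0^\omega\frac1J\,p'\Big(\frac{m+\epsilon\theta}{J}\Big)d\theta .
\end{equation}
For fixed $y\in B$ the left side is analytic in $t>0$, so \eqref{eul} holds
for all $t>0$. Letting $t\to\infty$ gives
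$p'(m+\epsilon\omega)\nabla\omega=0$. Hence $\omega$ is constant on $B$, and
there
\[
\xi_{tt}-c\nabla\dv\xi=O\big(|\nabla\xi||\nabla^2\xi|\big),\qquad
c=-\frac{\partial_J\Theta(\omega,1)}{\omega}
=\frac1\omega\int_0^\omega b'(m+\epsilon\theta)\,d\theta\ge0 .
\]

Apply proposition~\ref{poles} to $w=\xi\not\equiv0$. The quadratic term is
$O(e^{-\beta't})$ for all $\beta'<\beta(\xi)+2\delta$. Therefore the
restriction of $(s^2-c\nabla\dv)\widetilde\xi(s)$ to $B$ is holomorphic in all
of $U$. At a pole $s_0$ with leading coefficient $\phi$, this gives
$s_0^2\phi=c\nabla\dv\phi$ on $B$. The identity extends to $\T^n$ because
$\phi$ is a trigonometric polynomial. Then
$s_0^2\|\phi\|^2=-c\|\dv\phi\|^2\le0$, which contradicts $\Re s_0<0$.
\end{proof}

\section{Additional results in dimension 1}\label{sec4}

\subsection{All smooth flows are regular}

The following statement is classical in substance, and the argument goes back
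to Kanel' \cite{Kan}. We include it to cover our pressure laws.

\begin{proposition}\label{oned}
If $n=1$, all smooth data with positive density generate a regular flow.
\end{proposition}

\begin{proof}
By local well-posedness it suffices to bound $u$ and $\ell=\log\rho$ in every
$H^j$, uniformly in time. In the mass coordinate $h\in\R/m\mathbb{Z}$, with
$V=1/\rho$ and $\zeta=u+\nu\ell_h$, the equations give
\[
V_t=u_h,\qquad u_t=(\nu\rho u_h-p)_h,\qquad
\zeta_t=-p_h=-a(\zeta-u),\qquad a=b(\rho)/\nu .
\]
Let $W'(V)=-p(1/V)$. The function $W$ is convex and $\int V\,dh=1$, so
$\int W(V)\,dh$ is bounded below. Moreover
\[
\frac{d}{dt}\int\Big(\frac{u^2}2+W\Big)=-\nu\int\rho u_h^2,\qquad
\frac{d}{dt}\int\Big(\frac{\zeta^2}2+W\Big)=-\nu\int b(\rho)\ell_h^2 .
\]
Hence $u$, $\zeta$ and $\ell_h$ are bounded in $L^2$. Since $\rho$ takes the
value $m$ at each time, $\ell$ is bounded in $H^1$. In particular $\rho$ and
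$a$ are bounded above and away from zero.

Suppose that $\ell$ is bounded in $H^{j+1}$ for some $j\ge0$, and write
$\partial=\partial_h$. For every $\epsilon>0$,
\[
\|\partial^{j+1}(\rho u_h)-\rho\,\partial^{j+2}u\|\le C\|u\|_{C^{j+1}}
\le\epsilon\|\partial^{j+2}u\|+C_\epsilon .
\]
The equation for $u$ then gives
$\frac d{dt}\|\partial^{j+1}u\|^2+c\|\partial^{j+2}u\|^2\le C$ with $c>0$, so
$u$ is bounded in $H^{j+1}$. Likewise
\[
\|\partial^{j+1}(a\zeta)-a\,\partial^{j+1}\zeta\|\le C\|\zeta\|_{C^j}
\le\epsilon\|\partial^{j+1}\zeta\|+C_\epsilon ,
\]
and the damped equation for $\zeta$ bounds it in $H^{j+1}$. Thus $\ell$ is
bounded in $H^{j+2}$, and we conclude by induction.
\end{proof}

Theorem~\ref{main} therefore applies to any two smooth one-dimensional
solutions with positive density, even if they are given only on a short time
interval.

\subsection{Observations by finitely many floats}

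\begin{theorem}\label{floats}
Let $n=1$, and consider smooth solutions with positive density on
$[0,T]\times\T$.
\begin{itemize}
\item[(i)] Two solutions of equal mass coincide if, on some open time
interval, they share two floats which enclose an irrational fraction of the
mass. For every rational fraction this can fail.
\item[(ii)] Assume that $b$ is nondecreasing. Fix a solution which is not
uniform and a time $t_0\in(0,T)$. For almost every choice of four release
points at time $t_0$, no other solution, of any mass, has the same four floats
on an interval around $t_0$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{rec}, the fraction of the mass between two floats is the difference
of their labels. In the proof of theorem~\ref{main}(i), the set $S$ is used
only to show that the leading coefficient $\phi$ vanishes. Here
$\phi=Ae^{2\pi iky}+A'e^{-2\pi iky}$ with $k\ge1$. If $\phi(y_1)=\phi(y_2)=0$
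and $y_1-y_2$ is irrational, then $\phi=0$, since
$\sin2\pi k(y_1-y_2)\ne0$.

For a rational fraction $l/q$, take any data of mass $m$ and period $1/q$,
with $\rho$ even and $u$ odd. These symmetries are preserved. For all such
solutions, $0$ and $l/q$ are floats at rest which enclose the fraction $l/q$.
This proves (i).

In the proof of theorem~\ref{main}(ii) and (iii), the set $S$ is applied to
differences of coefficients of two principal parts. These have frequencies in
$\{\pm k,\pm k'\}$ for some $1\le k<k'$. The determinant of the four
corresponding exponentials at $y_1,\dots,y_4$ is a nonzero analytic function
on $\T^4$, so it vanishes only on a null set. We discard the union of these
sets over all pairs $(k,k')$. Since $X(t_0,\cdot)$ is a diffeomorphism, this
excludes a null set of release points.
\end{proof}

\section{Two counterexamples}\label{sec5}

Both examples are one-dimensional, and extend to every dimension as plane
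flows. For $n=1$ we have $J=1+\xi_y$, and \eqref{lag} reads
\begin{equation}\label{lag1}
m\xi_{tt}=\big(\nu J_t/J-p(m/J)\big)_y .
\end{equation}
A smooth solution with $J>0$ gives a solution of \eqref{ns} through
\eqref{rec}. We take $\bar u=0$.

\subsection{A gas that cannot always be weighed}

The condition on $b$ in theorem~\ref{main}(iii) cannot be omitted.

\begin{proposition}
For the Chaplygin law $p=-1/\rho$ and every $\nu>0$, there are two nonuniform
regular flows with different masses and the same velocity on
$[0,\infty)\times\T$.
\end{proposition}

\begin{proof}
Choose an integer $k>1/(\pi\nu)$, let $\kappa=4\pi^2k^2$, and set
\[
\xi=\sum_{l\ge1}\frac{e^{-l(t+1)}}{\pi kl}\sin(2\pi kly),\qquad
J=1+\xi_y=\frac{\sinh(t+1)}{\cosh(t+1)-\cos(2\pi ky)}>0 .
\]
The series gives $\xi_{tt}=-J_y/\kappa$. The closed form, which is a Poisson
kernel, gives $J_t/J=\coth(t+1)-J$. Since $-p(m/J)=J/m$, equation \eqref{lag1}
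reduces to $-m/\kappa=-\nu+1/m$, that is,
\[
m^2-\nu\kappa m+\kappa=0 .
\]
As $\nu^2\kappa>4$, there are two distinct positive roots. The velocity is
defined by $u(t,y+\xi)=\xi_t$ and is the same for both.
\end{proof}

\subsection{Failure of local unique continuation}

Theorem~\ref{main} has no local version, even if the density is observed too.
The following solution is a nonlinear analogue of the null solutions of linear
equations at a characteristic hyperplane \cite[Section~8.6]{Hor}.

\begin{proposition}\label{local}
For every $m>0$, system \eqref{ns} has a smooth solution near $(t,x)=(0,0)$
which equals $(m,0)$ for $x\le0$, and whose velocity does not vanish
identically in any neighborhood of the origin.
\end{proposition}

\begin{proof}
Let $g$ be smooth, zero for $y\le0$ and positive for $y>0$. The function
$q(\ell)=p(me^{-\ell})-p(m)$ is holomorphic near some closed disc
$|\ell|\le a$. On $D=\{(t,y)\in\mathbb C\times\R:|t|+|y|<r_0\}$ we solve
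\begin{equation}\label{fix}
\nu\ell=g(y)+\int_0^tq(\ell(t',y))\,dt'+K\ell,\qquad
K\ell=m\int_0^y(y-y')\,\partial_te^{\ell(t,y')}\,dy' .
\end{equation}
We work with continuous functions that are bounded by $a$, holomorphic in $t$,
real for real $t$, and zero for $y\le0$. If $(t,y)\in D$ and $0\le y'<y$,
Cauchy's inequality gives $(y-y')|\partial_tf(t,y')|\le\sup_D|f|$. Both
integral terms in \eqref{fix} therefore have size and Lipschitz constant
$O(r_0)$ in the supremum norm. Since $g(0)=0$, the contraction principle gives
a solution for small $r_0$.

If $\ell$ is $C^j$, then $K\ell$ is $C^{j+1}$. The function
$v=\nu\ell-g-K\ell$ solves $v_t=q((v+g+K\ell)/\nu)$ with $v(0,y)=0$. So $v$,
and hence $\ell$, is $C^{j+1}$. Thus $\ell$ is smooth.

Put $J=e^\ell$ and $\xi=\int_0^y(J-1)\,dy'$. Differentiating \eqref{fix} in
$t$ gives
\[
\nu J_t/J-p(m/J)+p(m)=m\int_0^y(y-y')J_{tt}\,dy',
\]
and differentiating in $y$ gives \eqref{lag1}. Clearly $\xi=0$ for $y\le0$. If
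$\xi_t$ vanished near the origin, the last identity would give $J=1$ there.
Then \eqref{fix} would give $g=0$ near $0$, which is false.
\end{proof}

\section{Conclusion}\label{sec6}

The knowledge of the mean density, required by the linear theory of
\cite{AAR}, is not needed to identify a nonuniform regular flow of an
adiabatic gas. Its velocity on an arbitrarily small open set determines the
mass, and the density and velocity at all points and all times.

Three questions remain open. First, for $n\ge2$ we do not know whether
theorem~\ref{main} holds for solutions which later blow up or violate
\eqref{reg}. Second, our proof uses convergence to a constant state, so it
does not cover forced flows or stratified equilibria. Third, we have not
constructed an observer which corrects the mass. The constant in \eqref{lip}
comes from a compactness argument and cannot stay bounded as the flow
approaches a uniform state, and we claim no estimate outside the observed set.
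The density feedback of \cite{AAR} for velocity observations has zero mean, so
an observer that exploits our results will need an additional term, acting
while the flow is still away from equilibrium.

\end{document}
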